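# Personalized Influence Estimation and Maximization in Polylogarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability $R_w(U)$ that a seed set $U$ activates a target user $w$ under the independent cascade model. Guo et al. gave an unbiased estimator with less variance than direct simulation, but its variance can still be exponentially larger than $R_w(U)^2$. Recent work on network reliability achieves relative error in sequential polynomial time. We achieve it in polylogarithmic parallel time. For every directed network with rational edge probabilities and input length $N$, we construct an unbiased estimator with variance at most $\varepsilon^2R_w(U)^2$, using polynomial work and depth $O(\log^4(N/\varepsilon))$. Its variance can simultaneously be made at most $\varepsilon^2$ times that of the estimator of Guo et al. In particular, two-terminal reliability can be approximated in RNC. For fixed $\varepsilon$, we also obtain an RNC $(1-1/e-\varepsilon)$-approximation for personalized influence maximization with any set of eligible seeds. The work bounds have high degree, and the results are theoretical.

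**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]; G.3 [Probability and Statistics]

**Keywords:** Personalization; Influence Maximization; Network Reliability; Parallel Algorithms

## 1. INTRODUCTION

Influence maximization asks for a few users who can start a large cascade in a social network [2]. Guo et al. [1] introduced a personalized version, whose objective is the probability $R_w(U)$ of activating one target $w$. Their Theorem 1 reduces the variance of simulation by averaging exactly over the edges entering $w$. Their greedy algorithms use this estimator, and need accurate estimates to approach the ratio $1-1/e$.

Simulation parallelizes well, since each sample needs one reachability computation. However, it gives no useful relative error when activation is rare. Feng, Fu and Guo [3] recently gave a fully polynomial randomized approximation scheme (FPRAS) for two-terminal reliability, and hence for $R_w(U)$. Chen and Liu [4] gave another. These theorems bound sequential running time. We ask whether relative error is possible while keeping the parallelism of simulation. Two examples show the difficulty.

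**Example 1.** Join a seed to $w$ by a path of $\ell+1$ edges, each of probability $1/2$. The estimator of [1] equals $1/2$ with probability $2^{-\ell}$, and is zero otherwise. Its variance is $(2^\ell-1)R_w(U)^2$.

**Example 2.** Suppose that we sample two halves of a network separately and combine the samples. If the network is acyclic and is cut along a topological order, a path crosses the cut at most once. With cycles, it may cross many times. The usefulness of a sample can then depend on many simultaneous connections.

There are thus three challenges.

- **Locality.** We must judge a partial sample without seeing the rest of the network.
- **Variance.** A polynomial loss at each level of a recursion would give superpolynomial work.
- **Calibration.** The sampling weights depend on the probabilities that we want to estimate.

We address the first two by ordering the nodes and assigning a score to each interval of the order. The scores are submultiplicative and have polynomial mean, even on networks with cycles. We address the third by repeatedly squaring the smallest probability that can be estimated. To our knowledge, this gives the first approximation scheme for two-terminal reliability on general directed graphs with polynomial work and polylogarithmic depth. The proof does not use [3] or [4].

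Section 2 states the results and proves two structural lemmas. Section 3 gives the algorithms and their analysis. Section 4 discusses earlier work, and Section 5 concludes.

**Table 1: Main notation**

| Symbol | Meaning |
|---|---|
| $N$ | Input length in bits |
| $F_U$ | Indicator that $U$ activates $w$ |
| $S_U$ | Estimator of Guo et al. |
| $H,\ n,\ m$ | Working graph and its numbers of nodes and edges |
| $r(a,b)$ | Probability that $a$ reaches $b$ in $H$ |
| $r_\theta(a,b)$ | $\max\{r(a,b),\theta\}$ |
| $\rho$ | Guide used to order the nodes |
| $g_I$ | Score of the interval $I$ |
| $\mu_I$ | Weighted table of samples for $I$ |

## 2. PERSONALIZED INFLUENCE PROBLEM

### 2.1 Preliminaries

Let $G=(V,E)$ be a directed graph with $E\ne\emptyset$ and rational edge probabilities $p_e\in(0,1]$. Each edge is independently *live* with probability $p_e$. The nodes activated by $U$ in the independent cascade model are distributed as those reachable from $U$ along live edges [2]. We have $|V|,|E|\le N$, and the product of the denominators of the $p_e$ is at most $2^N$. Hence every event of positive probability has probability at least $2^{-N}$.

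We use two classical inequalities for increasing events $A,B$ under a product measure.

- **Harris [7]:** $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$.
- **Van den Berg–Kesten (BK) [8]:** the probability that $A$ and $B$ are witnessed by disjoint sets of live edges is at most $\mathbb P(A)\mathbb P(B)$.

Both extend by induction to several events.

Our algorithms are uniform Boolean circuits of bounded fan-in with access to fair random bits. *Work* means circuit size. RNC means polynomial work and polylogarithmic depth. Transitive closure, sorting, and exact rational arithmetic, including iterated sums and products, have polynomial work and depth $O(\log^2)$ in their input length [9]. We assume that $1/\varepsilon$ is a positive integer.

### 2.2 Objective Function

For $U\subseteq V\setminus\{w\}$, let $F_U$ indicate that $U$ activates $w$, so that $R_w(U)=\mathbb E F_U$. The estimator of [1] is
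$$S_U=1-\prod_{v\in Y}(1-p_{vw}),$$
where $Y$ is the set activated by $U$ in $G-w$, and $p_{vw}=0$ for a missing edge. It is the conditional expectation of $F_U$ given all edges except those entering $w$.

Our main result gives relative variance for every seed set from one collection of samples.

**THEOREM 1.** *Given $G,w,\varepsilon$, a randomized algorithm with work $(N/\varepsilon)^{O(1)}$ and depth $O(\log^4(N/\varepsilon))$ outputs live-edge graphs $\omega_j$ and weights $\lambda_j\ge0$ with the following property. For every $U\subseteq V\setminus\{w\}$, the statistic $\widehat R(U)=\sum_j\lambda_jF_U(\omega_j)$ satisfies*
$$\mathbb E\widehat R(U)=R_w(U),\qquad \operatorname{Var}\widehat R(U)\le\varepsilon^2R_w(U)^2 .$$

Taking $U$ to be one node and applying Chebyshev's inequality gives an RNC approximation scheme for directed two-terminal reliability.

The statistic $S_U$ has very small variance on some instances. That advantage can be kept.

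**THEOREM 2.** *Given also $U$, an unbiased estimator $\widetilde R(U)$ of $R_w(U)$ can be computed within the same bounds, with*
$$\operatorname{Var}\widetilde R(U)\le\varepsilon^2\min\{R_w(U)^2,\ \operatorname{Var}S_U\}.$$

For optimization, we allow any set $C\subseteq V\setminus\{w\}$ of eligible seeds. The problem in [1] is the case $C=V\setminus\{w\}$. There a neighbor of $w$ may be seeded, and polynomially many samples of $S_U$ suffice. For general $C$, Example 1 shows that they do not.

**THEOREM 3.** *(a) Within the bounds of Theorem 1, one can compute a weighted list of live-edge graphs that, with probability at least $1-2^{-N}$, estimates all the values $R_w(U)$ simultaneously within a factor $1\pm\varepsilon$.*

*(b) For every fixed $\varepsilon>0$, there is an RNC algorithm that, given $G,w,C,k$, returns $U\subseteq C$ with $|U|\le k$ such that, with probability at least $2/3$,*
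$$R_w(U)\ge(1-1/e-\varepsilon)\max_{U'\subseteq C,\ |U'|\le k}R_w(U').$$

### 2.3 Properties of the Objective Function

We reverse and subdivide the edges. Replace each $(u,v)\in E$ by a new node $x_{uv}$, an edge $v\to x_{uv}$ of probability $1$, and an edge $x_{uv}\to u$ of probability $p_{uv}$. Call the resulting graph $H$, with $n$ nodes and $m$ edges. Then $F_U=1$ exactly when $w$ reaches a node of $U$ in $H$. Each node of $H$ has at most one random outgoing edge.

Write $a\rightsquigarrow b$ when there is a live path from $a$ to $b$ in $H$. Put $r(a,b)=\mathbb P(a\rightsquigarrow b)$ and $r_\theta(a,b)=\max\{r(a,b),\theta\}$. Harris's inequality gives
$$r(a,b)\,r(b,c)\le r(a,c). \tag{1}$$
Fix
$$\Gamma=21m,\qquad K=3n^4m\Gamma^2 .$$

A *guide* at a node $s$ is a function $\rho$ from the nodes to $(0,1]$ with $\rho(s)=1$. For $\theta\in(0,1]$, it is *$\theta$-accurate* if
$$r_\theta(s,v)\le\rho(v)\le\Gamma\, r_\theta(s,v)\qquad\text{for all }v.$$
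By (1), $r_\theta(s,a)r(a,b)\le r_\theta(s,b)$. An accurate guide therefore satisfies
$$\rho(a)\,r(a,b)\le\Gamma\rho(b)\qquad\text{for all }a,b. \tag{2}$$

Given any guide, number the nodes $1,\dots,n$ in nonincreasing order of $\rho$. Break ties by putting $s$ first and its out-neighbors next. A *configuration* on an interval of nodes specifies the states of their outgoing edges.

A node is *beyond* an interval $J$ if its number exceeds $\max J$. An *exit path* of $J$ is a live simple path that starts in $J$, ends beyond $J$, and has all nodes but the last in $J$. If $J$ has an exit path, define

- $a_J$, the smallest starting node of an exit path of $J$;
- $b_J$, the largest head of a live edge whose tail is in $J$;
- $\gamma_J=\rho(a_J)/\rho(b_J)$.

Otherwise put $\gamma_J=1$. We do not require $a_J$ to reach $b_J$. This allows for paths that leave $J$ and later return. The *score* of an interval $I$ is
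$$g_I=\max\{\gamma_J: J\subseteq I\text{ is an interval}\}.$$
It depends only on the configuration on $I$, is at least $1$, and is nondecreasing as $I$ grows. Write $g=g_{[1,n]}$.

**LEMMA 1.** *Let $\rho$ be a guide at $s$.*

*(a) If $I$ is partitioned into intervals $I_1,\dots,I_h$, then $g_I\le\prod_i g_{I_i}$.*

*(b) If $s\rightsquigarrow u$, then $\rho(u)\,g\ge1$.*

*(c) If $\rho$ is $\theta$-accurate, then $\mathbb E g_I\le K$ for every interval $I$.*

PROOF. (a) It suffices to prove $\gamma_J\le\gamma_{J_1}\gamma_{J_2}$ when $J$ is split into a lower interval $J_1$ and an upper interval $J_2$. The claim then follows by splitting each $J\subseteq I$ along the partition.

We may assume that $J$ has an exit path. Let $\pi$ be one starting at $a=a_J$, and put $b=b_J$. If $J_1$ has an exit path, then $a_{J_1}\le a$. This is immediate when $a\in J_2$. When $a\in J_1$, an initial segment of $\pi$ is an exit path of $J_1$.

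Suppose that a live edge goes from $J_1$ to $b$. This edge is an exit path of $J_1$, and $b_{J_1}=b$. Hence $\gamma_J\le\gamma_{J_1}$.

Otherwise a live edge goes from $J_2$ to $b$, so $J_2$ has an exit path and $b_{J_2}=b$. If $\pi$ avoids $J_1$, then $a_{J_2}\le a$ and $\gamma_J\le\gamma_{J_2}$.

In the remaining case, let $c$ be the node following the last visit of $\pi$ to $J_1$. Then $J_1$ has an exit path and $c\le b_{J_1}$. Also $a_{J_2}\le c$, because either $c$ is beyond $J_2$ or the rest of $\pi$ is an exit path of $J_2$. Thus $\rho(a_{J_2})\ge\rho(b_{J_1})$, and
$$\gamma_{J_1}\gamma_{J_2}=\frac{\rho(a_{J_1})}{\rho(b)}\cdot\frac{\rho(a_{J_2})}{\rho(b_{J_1})}\ge\frac{\rho(a)}{\rho(b)}=\gamma_J .$$

(b) The case $u=s$ is trivial. Otherwise $J=[1,u-1]$ has $a_J=1$ and $b_J\ge u$, so $\gamma_J\ge1/\rho(u)$.

(c) Suppose that $J$ has an exit path $\pi$ from $a=a_J$ to $c$. Let $e=(u,b)$ be a live edge with $u\in J$ and $b=b_J$. If $e$ lies on $\pi$, then $b=c$. Otherwise $a$ reaches $c$ without $e$, and $\rho(u)\ge\rho(c)$. In all cases,
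$$\gamma_J\le1+\sum_{a,c}\frac{\rho(a)}{\rho(c)}\mathbf 1\{a\rightsquigarrow c\}
+\sum_{a,c}\ \sum_{e=(u,b)}\frac{\rho(a)}{\rho(c)}\frac{\rho(u)}{\rho(b)}\mathbf 1\{e\text{ live}\}\mathbf 1\{a\rightsquigarrow c\text{ without }e\}.$$
The last two indicators are independent, and $p_e\le r(u,b)$. By (2),
$$\mathbb E\gamma_J\le1+n^2\Gamma+n^2m\Gamma^2\le3n^2m\Gamma^2 .$$
Summing over at most $n^2$ intervals $J$ proves the claim. □

The next lemma turns estimates at scale $\theta$ into guides at scale $\theta^2$. Given a matrix $D$ with $D(a,a)=1$ and a number $0<\theta\le1/2$, put $A(a,b)=2D(a,b)$ if $D(a,b)>3\theta/2$, and $A(a,b)=0$ otherwise. Define
$$\rho_s(t)=\min\Big\{1,\ 9m\theta^2+A(s,t)+\sum_{e=(u,v)}A(s,u)\,p_e\,A(v,t)\Big\}, \tag{3}$$
where the sum is over the edges of $H$. Since $A(s,s)=2$, this is always a guide at $s$.

**LEMMA 2.** *If $|D(a,b)-r(a,b)|\le r_\theta(a,b)/2$ for all $a,b$, then every guide in (3) is $\theta^2$-accurate.*

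PROOF. If $A(a,b)>0$, then $r(a,b)>\theta$, and so $r(a,b)\le A(a,b)\le3r(a,b)$. If $A(a,b)=0$, then $r(a,b)\le3\theta$.

By (1), each summand in (3) is at most $9r(s,t)$. Therefore $\rho_s(t)\le(18m+3)r_{\theta^2}(s,t)\le\Gamma r_{\theta^2}(s,t)$.

Clearly $\rho_s(t)\ge\theta^2$. It remains to show that $\rho_s(t)\ge r(s,t)$, which is immediate if $A(s,t)>0$. Otherwise every simple path from $s$ to $t$ contains an edge $e=(u,v)$ with $A(s,u)>0=A(s,v)$. The BK inequality gives
$$r(s,t)\le\sum_{e=(u,v):\ A(s,u)>0=A(s,v)}r(s,u)\,p_e\,r(v,t).$$
A term with $A(v,t)>0$ is at most the corresponding summand in (3). By (1), any other term is at most $r(s,v)r(v,t)\le9\theta^2$. There are at most $m$ such terms. □

## 3. APPROXIMATE ALGORITHMS

Set
$$M=\lceil128\,nK^4\Gamma/\varepsilon^2\rceil,$$
and let $Q$ be the least power of two with $Q\ge2M^2$.

### 3.1 Merging algorithm

A *table* on an interval is a list of configurations $\omega_x$ with positive weights $\lambda_x$. Repetitions are allowed. We identify a table with the measure $\mu(\omega)=\sum_{x:\omega_x=\omega}\lambda_x$, and write $\mu(\varphi)=\sum_x\lambda_x\varphi(\omega_x)$.

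Algorithm 1 builds independent tables on the two halves of an interval. It forms their product and resamples it, favoring entries of high score. The rounding in Step 4 allows exact sampling with fair bits.

> **Algorithm 1: Merge**
>
> **Input:** a guide $\rho$ and an interval $I$
> **Output:** a table $\mu_I$ with at most $M$ entries
>
> 1. If $I$ is one node, return its one or two configurations, weighted by their probabilities.
> 2. Split $I$ into halves $I_1,I_2$. Compute $\mu_{I_1}$ and $\mu_{I_2}$ independently, in parallel.
> 3. Form the table $\nu_I$ of all pairs of entries, multiplying their weights. If it is empty, return it.
> 4. For each entry $x$ of $\nu_I$, set $c_x=\big\lceil Q\lambda_xg_I(\omega_x)/(2\nu_I(g_I))\big\rceil$.
> 5. Make $M$ independent trials in parallel. Each selects $x$ with probability $c_x/Q$, and nothing with the remaining probability.
> 6. For each selection of $x$, output $\omega_x$ with weight $\lambda_xQ/(Mc_x)$.

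Step 5 is well defined because $\sum_xc_x\le Q/2+M^2\le Q$.

**LEMMA 3.** *Let $\mu$ be the output on $[1,n]$, and let $\varphi\ge0$ be a function of the configuration.*

*(a) For every guide, $\mathbb E\mu(\varphi)=\mathbb E\varphi$, and always $\mu(1)\le Q^n$.*

*(b) For a $\theta$-accurate guide, $\operatorname{Var}\mu(\varphi)\le 8nK\,\mathbb E[\varphi^2]/M$.*

*(c) If in addition $\varphi\le c\,g$ for a constant $c$, then $\operatorname{Var}\mu(\varphi)\le8nK^3c\,\mathbb E[\varphi]/M$.*

PROOF. (a) Steps 5 and 6 give $\mathbb E[\mu_I\mid\nu_I]=\nu_I$. The two halves are independent, so induction gives $\mathbb E\mu_I(\omega)=\mathbb P(\omega)$. Each final weight is a product of $n$ probabilities and $n-1$ factors $Q/(Mc_x)\le Q$. There are at most $M\le Q$ entries.

For (b) and (c), we first bound the second moments. A *family* in $I$ is a possibly empty set $\mathcal Z$ of pairwise disjoint subintervals of $I$, each occurring in the recursion and having at least two nodes. Let $P_{\mathcal Z}(\omega,\omega')$ be the probability of obtaining $\omega'$ from $\omega$ by redrawing the configuration on $I\setminus\bigcup\mathcal Z$. Put
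$$W_{\mathcal Z}(\omega,\omega')=\frac{\mathbb P(\omega)\,P_{\mathcal Z}(\omega,\omega')}{\prod_{J\in\mathcal Z}g_J(\omega)} .$$
The set $I\setminus\bigcup\mathcal Z$ consists of at most $|\mathcal Z|+1$ intervals, whose configurations are independent. Apply Lemma 1(a) to the partition formed by these intervals and $\mathcal Z$. The scores of the members of $\mathcal Z$ cancel, and Lemma 1(c) bounds the means of the others. Thus
$$\sum_{\omega'}W_{\mathcal Z}(\omega,\omega')\,g_I(\omega')\le K^{|\mathcal Z|+1}\,\mathbb P(\omega). \tag{4}$$

Let $\kappa=4K/M$, so that $n\kappa K\le1/2$. Fewer than $n$ intervals can belong to a family. For $0\le y\le\kappa K$, we therefore have
$$\sum_{\mathcal Z\ne\emptyset}y^{|\mathcal Z|}\le(1+y)^n-1\le2ny\le1. \tag{5}$$

We prove by induction that
$$\mathbb E[\mu_I(\omega)\mu_I(\omega')]\le\sum_{\mathcal Z}\kappa^{|\mathcal Z|}W_{\mathcal Z}(\omega,\omega'). \tag{6}$$
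For one node, both sides equal $\mathbb P(\omega)\mathbb P(\omega')$. For a larger interval, multiply the bounds for its independent halves to get
$$\mathbb E[\nu_I(\omega)\nu_I(\omega')]\le\sum_{\mathcal Z\ne\{I\}}\kappa^{|\mathcal Z|}W_{\mathcal Z}(\omega,\omega'). \tag{7}$$
Multiply (7) by $g_I(\omega')$ and sum over $\omega'$. By (4) and (5),
$$\mathbb E[\nu_I(\omega)\,\nu_I(g_I)]\le2K\,\mathbb P(\omega). \tag{8}$$

An entry output in Step 6 has weight at most $2\nu_I(g_I)/(Mg_I(\omega_x))$. Separating pairs of distinct trials from pairs of equal trials gives
$$\mathbb E[\mu_I(\omega)\mu_I(\omega')\mid\nu_I]\le\nu_I(\omega)\nu_I(\omega')+\mathbf 1\{\omega=\omega'\}\frac{2\,\nu_I(\omega)\,\nu_I(g_I)}{M\,g_I(\omega)} .$$
By (8), the last term has expectation at most $\kappa W_{\{I\}}(\omega,\omega')$. Together with (7), this proves (6).

Now take $I=[1,n]$. The empty family contributes $(\mathbb E\varphi)^2$ to the bound on $\mathbb E[\mu(\varphi)^2]$. Hence
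$$\operatorname{Var}\mu(\varphi)\le\sum_{\mathcal Z\ne\emptyset}\kappa^{|\mathcal Z|}\sum_{\omega,\omega'}W_{\mathcal Z}(\omega,\omega')\varphi(\omega)\varphi(\omega').$$

(b) The scores are at least $1$, and both marginals of $\mathbb P(\omega)P_{\mathcal Z}(\omega,\omega')$ equal $\mathbb P$. By Cauchy–Schwarz, the inner sum is at most $\mathbb E[\varphi^2]$. Apply (5) with $y=\kappa$.

(c) By (4), the inner sum is at most $cK^{|\mathcal Z|+1}\mathbb E\varphi$. Apply (5) with $y=\kappa K$. □

### 3.2 Calibration algorithm

Algorithm 2 constructs the guide. Put
$$\delta=\varepsilon^2\,2^{-4N}Q^{-2n}/8,$$
and let $L$ be the least odd integer with $L\ge8\ln(n^2N/\delta)$. Then $L$ is polynomial in $N/\varepsilon$.

> **Algorithm 2: Calibrate**
>
> **Input:** $H$, $w$, $\varepsilon$
> **Output:** a guide at $w$
>
> 1. Set $\theta=1/2$ and $\rho_s\equiv1$ for every node $s$.
> 2. While $\theta>2^{-N}$:
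>    - (i) For every $s$, run Algorithm 1 on the whole graph $L$ times with guide $\rho_s$. All runs are independent and parallel.
>    - (ii) For $s\ne t$, let $D(s,t)$ be the median of the $L$ values $\mu(\mathbf 1\{s\rightsquigarrow t\})$ from the runs for $s$. Set $D(s,s)=1$.
>    - (iii) Compute new guides by (3), and replace $\theta$ by $\theta^2$.
> 3. Return $\rho_w$.

**LEMMA 4.** *With probability at least $1-\delta$, the output is $\theta$-accurate for the final value $\theta\le2^{-N}$. Algorithm 2 followed by Algorithm 1 has work $(N/\varepsilon)^{O(1)}$ and depth $O(\log^4(N/\varepsilon))$ on every execution.*

PROOF. The initial guides are $1/2$-accurate. Suppose that the guides are $\theta$-accurate at the start of an iteration. By Lemma 1(b), $\mathbf 1\{s\rightsquigarrow t\}\le\rho_s(t)g$. By Lemma 3, each estimate in (ii) is unbiased, with variance at most
$$8nK^3\Gamma\, r_\theta(s,t)^2/M\le r_\theta(s,t)^2/16 .$$
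It is therefore within $r_\theta(s,t)/2$ of $r(s,t)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-L/8}$. If no median fails, Lemma 2 shows that the new guides are $\theta^2$-accurate. A union bound over $n^2$ pairs and $\lceil\log_2N\rceil\le N$ iterations proves the first claim.

Each table weight is a product of at most $n$ probabilities from Step 1 of Algorithm 1 and at most $n-1$ factors $Q/(Mc_x)$, with integers $1\le c_x\le Q$. Its bit length is bounded by a fixed polynomial, whatever the guide. The same is then true of $D$ and of the guides in (3). Thus bit lengths do not compound across iterations.

Algorithm 1 has $O(\log n)$ levels and fewer than $2n$ calls. Each call handles at most $M^2$ entries. A score needs one transitive closure for each subinterval, and these run in parallel. The other steps use arithmetic, sorting and prefix sums. Each level thus has polynomial work and depth $O(\log^2(N/\varepsilon))$. Algorithm 2 has $O(\log N)$ iterations. □

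Call the guide $\rho$ returned by Algorithm 2 *good* if it is accurate as in Lemma 4. Fix $U$ and write $R=R_w(U)$. If $R=0$, then $F_U$ and $S_U$ vanish on every configuration, and all estimators below are exactly zero. We may therefore assume that $R\ge2^{-N}$. A good guide then has $\rho(u)\le\Gamma R$ for all $u\in U$, and Lemma 1(b) gives
$$F_U\le\Gamma R\,g. \tag{9}$$

PROOF OF THEOREM 1. Run Algorithm 2, and then run Algorithm 1 with its guide and fresh random bits. Output the resulting table $\mu$, so that $\widehat R(U)=\mu(F_U)$.

The conditional mean is $R$ for every guide. Hence $\widehat R(U)$ is unbiased, and its variance is the mean of its conditional variances. For a good guide, (9) and Lemma 3(c) bound the conditional variance by $8nK^3\Gamma R^2/M\le\varepsilon^2R^2/16$. By Lemma 3(a), the other guides contribute at most $\delta Q^{2n}\le\varepsilon^2R^2/8$. Lemma 4 gives the work and depth. □

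PROOF OF THEOREM 2. The function $S_U$ is increasing. We can test whether it is constant by evaluating it with all edges live, and with only the probability-one edges live. If it is constant, return its value.

Otherwise $S_U$ takes two values that differ by at least $2^{-N}$, each with probability at least $2^{-N}$. For an independent copy $S'_U$, this gives
$$\operatorname{Var}S_U=\tfrac12\mathbb E[(S_U-S'_U)^2]\ge2^{-4N}.$$

Compute $\rho$ and $\mu$ as above, and put $T=\sum_{u\in U}\rho(u)$. We handle $\min\{S_U,T\}$ by ordinary sampling and the excess by the table. Since the edge probabilities need not be dyadic, we first describe the ordinary sampling with fair bits.

Round each $p_e$ down to a multiple $p'_e$ of $2^{-B}$, where $B$ is the least integer with $2^{-B}\le2^{-N}\delta/(4N)$. Let $\mathbb P'$ be the resulting product measure, and let $\ell=\mathbb P/\mathbb P'$. Every possible edge state has probability at least $2^{-N}$, so its probability changes by a factor within $1\pm\delta/(4N)$. Thus the two measures have the same support and $|\ell-1|\le\delta$. Draw $\omega'_1,\dots,\omega'_M$ independently from $\mathbb P'$, and return
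$$\widetilde R(U)=\frac1M\sum_{j=1}^M\ell(\omega'_j)\min\{S_U(\omega'_j),T\}+\mu\big((S_U-T)^+\big).$$
Given any guide, the two terms are independent and their means sum to $R$.

Suppose that the guide is good, and write $\sigma^2=\min\{R^2,\operatorname{Var}S_U\}\ge2^{-4N}\ge\delta$. The union bound and the accuracy of $\rho$ give $R\le T\le n\Gamma R$.

Put $\psi=\min\{S_U,T\}$. Truncation does not increase variance, and $\mathbb E[\psi^2]\le TR$. Hence $\operatorname{Var}\psi\le n\Gamma\sigma^2$. Writing $\ell\psi-\mathbb E\psi=\ell(\psi-\mathbb E\psi)+(\ell-1)\mathbb E\psi$, we obtain
$$\operatorname{Var}_{\mathbb P'}(\ell\psi)\le2(1+\delta)\operatorname{Var}\psi+2\delta^2\le6n\Gamma\sigma^2 .$$
So the first term has variance at most $6n\Gamma\sigma^2/M$.

For the second term, $w$ and its out-neighbors in $H$ have $\rho=1$ and form an initial interval $I_0$. Averaging $F_U$ over the configuration on $I_0$ gives $S_U$. By (9) and Lemma 1,
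$$S_U\le\Gamma R\,\mathbb E[g_{I_0}]\,g_{[1,n]\setminus I_0}\le K\Gamma R\,g .$$
The function $\varphi=(S_U-T)^+$ obeys the same bound and has mean at most $R$. Also $\mathbb E[\varphi^2]\le\operatorname{Var}S_U$, because $T\ge R$. Parts (b) and (c) of Lemma 3 now bound the variance of the second term by $8nK^4\Gamma\sigma^2/M$.

The conditional variance for a good guide is therefore at most $14nK^4\Gamma\sigma^2/M\le\varepsilon^2\sigma^2/2$. For any guide, $0\le\widetilde R(U)\le2+Q^n\le2Q^n$. The other guides thus contribute at most $4\delta Q^{2n}\le\varepsilon^2\sigma^2/2$. The additional computations are parallel reachability tests and arithmetic. □

### 3.3 Seed selection algorithm

A table defines a weighted coverage function: a seed covers the entries in which it activates $w$. We make this function accurate on all sets and then optimize it. We use the following result of Blelloch, Peng and Tangwongsan [10]: for every fixed $\eta>0$, unweighted maximum $k$-coverage has an RNC $(1-1/e-\eta)$-approximation.

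PROOF OF THEOREM 3. (a) Put $\eta=\varepsilon/3$. Run Algorithm 2 once, and condition on a good guide. Generate
$$L'=\lceil(N+2)\Gamma^2K^2/\eta^6\rceil$$
independent tables in parallel. Replace a table by the empty table if $\mu(g)>K/\eta^2$. Output their union, with all weights divided by $L'$.

Since $\mathbb E\mu(g)\le K$, a table is emptied with probability at most $\eta^2$. Fix $U$ with $R=R_w(U)>0$. The proof of Theorem 1 gives $\mathbb E[\mu(F_U)^2]\le2R^2$. By Cauchy–Schwarz, emptying changes the mean by at most $\sqrt2\,\eta R$.

By (9), each resulting estimate lies in $[0,\Gamma KR/\eta^2]$. By Hoeffding's inequality, their average differs from its mean by more than $\eta R$ with probability at most $2e^{-2N-4}$. There are at most $2^N$ sets $U$. Including the failure of the guide, the total failure probability is at most $\delta+2^{N+1}e^{-2N-4}\le2^{-N}$.

(b) Apply (a) with accuracy $\eta=\varepsilon/4$. Delete the entries covered by no node of $C$. If none remain, return the empty set. Otherwise let $q$ be their number, and let $Z$ be the largest weight covered by one node of $C$.

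Every remaining weight $\lambda$ is at most $Z$. Replace its entry by $\lfloor q\lambda/(\eta Z)\rfloor$ copies of weight $\eta Z/q$. This gives a polynomial-size instance with equal weights. Each set loses at most $\eta Z$, which is at most an $\eta$ fraction of the table's optimum for $k\ge1$.

Run the algorithm of [10] a sufficiently large constant number of times in parallel, and keep the best set. With probability at least $2/3$, its ratio for $R_w$ is at least
$$(1-1/e-\eta)\frac{(1-\eta)^2}{1+\eta}\ge1-1/e-\varepsilon. \qquad\square$$

## 4. RELATED WORK

Kempe et al. [2] established the live-edge formulation and the greedy guarantee for global influence maximization. Borgs et al. [16] introduced reverse reachable sets, and Seddighin [17] and Zhang [18] recently removed the budget factor from the running time. These algorithms concern total spread. Guo et al. [1] introduced the personalized objective, and our Theorem 2 strengthens their variance guarantee.

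The closest line of work concerns two-terminal reliability. Feng and Guo [5] and Amarilli et al. [6] gave approximation schemes for acyclic graphs. Feng, Fu and Guo [3] settled general graphs, and Chen and Liu [4] obtained a scheme through common bases of matroids. Polynomial-time approximability is due to these works. Our contribution is polylogarithmic depth together with polynomial work and exact unbiasedness. We do not claim a better sequential running time.

Several techniques are borrowed. Algorithm 1 is a form of divide-and-conquer sequential Monte Carlo [11]. Expansion (6) is a tree version of the second-moment expansions used for particle systems [12]. Balanced recursion gives a quasi-polynomial counting algorithm in [13], and sample reuse gives polynomial ones in [14, 15]. The boundary estimate in Lemma 2 is of the type introduced by Hammersley [19]. Alternately using and refining rough weights follows Jerrum et al. [20]. The ingredient that makes the recursion work on networks with cycles is the interval score of Lemma 1.

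## 5. CONCLUSION AND FUTURE WORK

Personalized influence on any directed independent cascade network has an unbiased estimator with arbitrarily small relative variance, computable with polynomial work and polylogarithmic depth. The same sampling method yields a parallel $(1-1/e-\varepsilon)$-approximation for any set of eligible seeds and fixed $\varepsilon$.

Two questions remain. First, deciding whether $R_w(U)>0$ is directed reachability, which has depth $O(\log^2N)$. It would be natural to match that depth for relative approximation. Second, our table sizes are far too large for practical use. Sharper score bounds might give comparable depth with much less work.
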